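\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cT}{\mathcal T}
\newcommand{\Ch}{C_{\mathbf h}}

\title{Is Chaining Necessary for Analyzing Weighted Score Matching?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted score matching estimates a point process without integrating its intensity. Cao, Meng, Ke and Zhou obtained a convergence rate for this estimator from three results of empirical process theory: a bracketing estimate, a maximal inequality proved by chaining, and a rate theorem proved by peeling. This work gives a self-contained proof, about a page long, that uses none of them. We replace the centered losses, one at a time, by random linear functions, and then complete a square. The proof covers every growth exponent and needs no additional assumption. It also makes the constant explicit and improves the dependence on the failure probability from $1/\delta$ to $1/\sqrt\delta$. Consistency follows from the same lemma.
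\end{abstract}

\section{Introduction}

Hawkes processes model event sequences in which each event makes further events more likely. Their likelihood contains an integral of the intensity that is often expensive to evaluate. Score matching~\cite{hyv05} avoids this integral, but its integration by parts leaves boundary terms on a finite time window. Building on~\cite{hyv07,yu,liu}, Cao, Meng, Ke and Zhou~\cite{cao} removed these terms with a weight function and obtained the autoregressive weighted score matching (AWSM) estimator. Their main theoretical guarantee is an error bound that displays the roles of the sample size, the dimension and the weight~\cite[Theorem 5.4]{cao}. That theorem is the subject of this work.

Its proof follows Liu, Kanamori and Williams~\cite{liu} and rests on three results from~\cite{vdv}. The first counts brackets for a Lipschitz family. The second is the bracketing maximal inequality (Corollary 19.35), whose proof combines chaining, truncation at every scale and Bernstein's inequality. The third (Theorem 5.52) peels the parameter space into dyadic shells. Recent work uses the same tools. For instance, \cite{lkl} analyzes score matching by bracketing, and \cite{zei} treats nonconvex empirical risks by chaining and peeling. A single net is simpler, but loses a logarithmic factor~\cite[Remark 3]{zei}.

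We start instead from the case where the sampling noise is linear in the parameter and the objective grows quadratically. There the error bound is obtained by completing a square. We show that Lipschitz noise is no worse than linear noise, and that a radial substitution makes the growth quadratic.

Several ideas here are borrowed. The closest work is Maurer's vector-contraction inequality~\cite{maurer}, which extends an argument of Meir and Zhang~\cite{mz}. From it we take the replacement of one summand at a time and the expression of a norm as a Gaussian average. The use of a negative quadratic term for localization follows Liang, Rakhlin and Sridharan~\cite{lrs}. Resampling one observation is familiar from algorithmic stability~\cite{be}. Weighting a process by a power of the distance is also classical, although such processes are usually bounded by peeling~\cite{vdg}. Off-the-shelf tools would give a proof by symmetrization, vector contraction and peeling. In our proof, one comparison of two independent maximizers does the work of the first two steps, and the third is not needed.

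The contributions are as follows.
\textbf{(1)} We prove the error bound of~\cite{cao} from first principles. The entire proof is Appendix~\ref{app:main}.
\textbf{(2)} We obtain it in a stronger form, as a moment bound with an explicit constant.
\textbf{(3)} As a supplement, we deduce consistency from the same lemma and repair an identifiability step in~\cite{cao}.

\section{Preliminaries}

We recall the model and the estimator, mostly in the notation of~\cite{cao}.

\subsection{Hawkes Process}

A trajectory on $[0,T]$ is an increasing sequence $\cT=(t_1,\dots,t_{N_T})$ of random length, and $t_0=0$. Given the first $n-1$ events, the intensity, density and score of the next event at $t\in[t_{n-1},T]$ are
\[
\lambda_\theta(t)=\mu_\theta(t)+\sum_{j<n}g_\theta(t-t_j),\qquad
p_\theta(t)=\lambda_\theta(t)e^{-\int_{t_{n-1}}^t\lambda_\theta},\qquad
\psi_\theta=\frac{p_\theta'}{p_\theta}=\frac{\lambda_\theta'}{\lambda_\theta}-\lambda_\theta .
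\]
We suppress the history, and a prime denotes differentiation in the time of the current event. The data $\cT_1,\dots,\cT_M$ are independent trajectories with parameter $\theta^*\in\Theta\subset\R^r$.

\subsection{Autoregressive Weighted Score Matching}

For weights $h_n=h_n(\cT)\ge0$, the loss of one trajectory is
\[
J(\cT;\theta)=\sum_{n=1}^{N_T}\big[A_n(\cT,\theta)h_n+B_n(\cT,\theta)h_n'\big],\qquad
A_n=\tfrac12\psi_\theta^2(t_n)+\psi_\theta'(t_n),\quad B_n=\psi_\theta(t_n).
\]
The population objective $\cJ(\theta)=\E J(\cT;\theta)$ is taken to be finite. The AWSM estimator $\hat\theta$ is a measurable minimizer of $\hat\cJ(\theta)=\frac1M\sum_mJ(\cT_m;\theta)$ over $\Theta$. The weight recommended in~\cite{cao} is $h^0_n=\min\{t_n-t_{n-1},T-t_n\}$.

\section{Theoretical Analysis}

We state consistency first and the main theorem second. The main theorem uses nothing from Section~\ref{sec:asym}.

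\subsection{Asymptotic Property}\label{sec:asym}

\begin{assumption}\label{as:reg}
The set $\Theta$ is compact. The functions $\mu_\theta>0$ and $g_\theta\ge0$ and their first two time derivatives are continuous on $\Theta\times[0,T]$. The weight $h_n$ depends only on $t_1,\dots,t_n$. As a function of $t_n\in[t_{n-1},T]$, it is absolutely continuous, positive inside and zero at both ends, with total variation bounded uniformly in $n$ and the history.
\end{assumption}

The weight conditions hold for all three weights compared in~\cite{cao}. The next result corresponds to Theorems 4.3 and 5.1 there.

\begin{proposition}\label{prop:cons}
Under Assumption~\ref{as:reg},
\begin{equation}\label{eq:id}
\cJ(\theta)-\cJ(\theta^*)=\frac12\,\E\sum_{n=1}^{N_T}\big(\psi_\theta(t_n)-\psi_{\theta^*}(t_n)\big)^2h_n .
\end{equation}
If moreover the pair $(\mu_\theta,g_\theta)$ determines $\theta$ and $g_{\theta^*}\not\equiv0$, then $\hat\theta\to\theta^*$ in probability.
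\end{proposition}

\subsection{Non-asymptotic Error Bound}\label{sec:main}

The hypotheses are Assumptions 5.2 and 5.3 of~\cite{cao}. The first is imposed there for small radii, and we write $\rho$ for the range of its validity.

\begin{assumption}\label{as:growth}
There are $\alpha>1$, $\Ch>0$ and $\rho\in(0,\infty]$ such that, for every finite $\eta\in(0,\rho]$,
\[
\inf_{\theta:\|\theta-\theta^*\|\ge\eta}\cJ(\theta)-\cJ(\theta^*)\ge\Ch\eta^\alpha .
\]
\end{assumption}

\begin{assumption}\label{as:lip}
The functions $A_n(\cT,\cdot)$ and $B_n(\cT,\cdot)$ are Lipschitz on $\Theta$, with constants $\dot A_n(\cT)$ and $\dot B_n(\cT)$.
\end{assumption}

By the triangle inequality, $J(\cT;\cdot)$ is then Lipschitz with constant
\[
L(\cT)=\sum_{n=1}^{N_T}\big[\dot A_nh_n+\dot B_n|h_n'|\big].
\]
Set
\[
\Gamma=(\E L^2)^{1/2},\qquad K_\alpha=\frac{2^{2\alpha}}{2^{\alpha-1}-1},\qquad \kappa_\alpha=1+\frac{2|\alpha-2|}{\alpha-1}.
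\]

\begin{theorem}[Main theorem]\label{thm:main}
Under Assumptions~\ref{as:growth} and~\ref{as:lip}, for every $M\ge1$,
\begin{equation}\label{eq:moment}
\E\Big[\|\hat\theta-\theta^*\|^{2(\alpha-1)}\,\mathbf 1\{\|\hat\theta-\theta^*\|\le\rho\}\Big]\le2\pi\kappa_\alpha^2\,\frac{\Gamma^2}{\Ch^2}\,\frac rM .
\end{equation}
Consequently, for every $\delta\in(0,1)$,
\begin{equation}\label{eq:tail}
\Pr\left[\|\hat\theta-\theta^*\|\le\Big(\sqrt\pi\,K_\alpha\frac{\Gamma}{\sqrt\delta\,\Ch}\sqrt{\frac rM}\Big)^{1/(\alpha-1)}\right]\ge1-\delta
\end{equation}
whenever $\Pr[\|\hat\theta-\theta^*\|>\rho]\le\delta/2$. In particular, \eqref{eq:tail} holds for all large $M$ if $\hat\theta$ is consistent, and for all $M$ if $\rho=\infty$.
\end{theorem}

Since $\sqrt\delta\ge\delta$, this gives Theorem 5.4 of~\cite{cao} with universal constant $C=\sqrt\pi$, and without the upper restriction on $\delta$ made there. The proof uses only the growth of $\cJ$ and the Lipschitz property of $J$, so it also covers weighted score matching for Poisson processes.

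\subsection{Discussion on the Statement}\label{sec:disc}

Three details of the printed statement in~\cite{cao} need interpretation.

\paragraph{Absolute value.}
The printed $\Gamma$ has $h_n'$ in place of $|h_n'|$. The proof in~\cite{cao} uses the resulting sum as a Lipschitz constant of $J$, which in general requires the absolute value. Our proof works for any Lipschitz constant $L(\cT)$, so it covers the signed sum whenever that sum is one.

\paragraph{Exponent.}
The exponent $1/(\alpha-1)$ is printed on the square root alone. It belongs on the whole bracket. This is what the rate theorem invoked in~\cite{cao} gives, and it is needed for both sides to scale alike when $\theta$ is rescaled.

\paragraph{Sample size.}
The consistency hypothesis of~\cite{cao} serves to bring $\hat\theta$ within distance $\rho$ of $\theta^*$, so $M$ must be large when the growth condition is only local. Appendix~\ref{app:ex} shows that the bound is otherwise false. If $\Theta$ lies within a finite distance $D\ge\rho$ of $\theta^*$, consistency need not be assumed. Indeed, Assumption~\ref{as:growth} then holds at all radii with constant $\Ch(\rho/D)^\alpha$, so \eqref{eq:moment} and Markov's inequality give
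\[
\Pr\big[\|\hat\theta-\theta^*\|>\rho\big]\le\frac{2\pi\kappa_\alpha^2\Gamma^2D^{2\alpha}}{\Ch^2\,\rho^{4\alpha-2}}\,\frac rM .
\]

\section{Limitations}

The argument needs a loss that is Lipschitz in the parameter for each trajectory. It does not replace bracketing for discontinuous losses. In the supplementary Proposition~\ref{prop:cons}, we spell out regularity conditions that~\cite{cao} leaves implicit, and we add the condition $g_{\theta^*}\not\equiv0$. Consistency can fail without it (Appendix~\ref{app:ex}), because $p_\theta$ does not integrate to one on $[t_{n-1},T]$. Cao, Zhang and Zhou~\cite{cao25} have already observed that normalization can prevent scores from identifying a point process. These extra conditions play no part in Theorem~\ref{thm:main}.

\section{Conclusions}

The error bound for AWSM needs no entropy estimate, chaining, concentration inequality or peeling. Under quadratic growth it follows directly from a comparison with linear noise, and every other growth exponent reduces to that case.

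\appendix

\section{Proof of Results in Section~\ref{sec:main}}\label{app:main}

\begin{lemma}\label{lem}
Let $X$ be a random function on a nonempty set $U\subset\R^r$, with finite mean $\bar X(u)=\E X(u)$ and a random Lipschitz constant $\ell$ satisfying $\E\ell^2<\infty$. For independent copies $(X_m,\ell_m)$ of $(X,\ell)$ and any $c>0$,
\[
\E\sup_{u\in U}\Big[\bar X(u)-\frac1M\sum_{m=1}^MX_m(u)-\frac c2\|u\|^2\Big]\le\frac{\pi r\,\E\ell^2}{cM}.
\]
\end{lemma}

\begin{proof}
By continuity and monotone convergence along a countable dense subset, we may assume that $U$ is finite. Put $V=\sqrt{2\pi}\,\ell G$, where $G$ is an independent standard Gaussian vector in $\R^r$. We claim that for every fixed function $a:U\to\R$,
\begin{equation}\label{eq:step}
\E\max_u\big[a(u)+\bar X(u)-X(u)\big]\le\E\max_u\big[a(u)+\langle V,u\rangle\big].
\end{equation}
Let $u_1$ be the maximizer on the left, with ties broken in a fixed order. Let $u_2$ have the same law and be independent of $(X,\ell,G)$. Then $\E\bar X(u_1)=\E\bar X(u_2)=\E X(u_2)$, so the left side equals
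\begin{equation}\label{eq:two}
\E\big[a(u_1)+X(u_2)-X(u_1)\big]\le\E\big[a(u_1)+\ell\|u_1-u_2\|\big].
\end{equation}
Let $w=u_1$ if $\langle G,u_1-u_2\rangle\ge0$, and $w=u_2$ otherwise. Averaging over $G$ alone gives
\[
\E_G\,a(w)=\frac{a(u_1)+a(u_2)}2,\qquad
\E_G\langle G,w\rangle=\frac12\,\E_G|\langle G,u_1-u_2\rangle|=\frac{\|u_1-u_2\|}{\sqrt{2\pi}} .
\]
Hence the right side of \eqref{eq:two} equals $\E[a(w)+\langle V,w\rangle]$, which proves \eqref{eq:step}.

Now apply \eqref{eq:step} to each of the $M$ summands in turn, conditioning on the others and absorbing them and the quadratic term into $a$. With $V_1,\dots,V_M$ independent copies of $V$, we get
\begin{align*}
\E\max_u\Big[\sum_m(\bar X-X_m)(u)-\frac{cM}2\|u\|^2\Big]
&\le\E\max_u\Big[\Big\langle\sum_mV_m,u\Big\rangle-\frac{cM}2\|u\|^2\Big]\\
&\le\frac{\E\|\sum_mV_m\|^2}{2cM}=\frac{\pi r\,\E\ell^2}{c}.
\end{align*}
The last line completes the square and uses $\E V=0$ and $\E\|V\|^2=2\pi r\,\E\ell^2$. Divide by $M$.
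\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\Gamma<\infty$ and, by translation, $\theta^*=0$. The function $f(\theta)=J(\cT;\theta)-J(\cT;0)$ is $L$-Lipschitz and vanishes at $0$. For $\theta\in\Theta$ with $\|\theta\|\le\rho$, substitute
\[
u=\|\theta\|^{\alpha-2}\theta,\qquad X(u)=\|\theta\|^{\alpha-2}f(\theta),
\]
both being zero at $\theta=0$. The map $\theta\mapsto u$ is injective because $\alpha>1$. Let $U$ be its range. Assumption~\ref{as:growth} with $\eta=\|\theta\|$ becomes $\bar X(u)\ge\Ch\|u\|^2$ on $U$.

We check that $X$ is $\kappa_\alpha L$-Lipschitz. (For $\alpha=2$ the substitution is the identity and there is nothing to check.) Take parameters $x,y$ with $0<\|x\|\le\|y\|$, and put $a=\|x\|^{\alpha-2}$ and $b=\|y\|^{\alpha-2}$. Then
\[
|a-b|\,\|x\|\le|\alpha-2|\int_{\|x\|}^{\|y\|}s^{\alpha-2}\,ds=\frac{|\alpha-2|}{\alpha-1}\big(\|by\|-\|ax\|\big)\le\frac{|\alpha-2|}{\alpha-1}\|ax-by\|,
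\]
and therefore
\begin{align*}
|af(x)-bf(y)|&\le L\big(|a-b|\,\|x\|+\|bx-by\|\big)\\
&\le L\big(2|a-b|\,\|x\|+\|ax-by\|\big)\le\kappa_\alpha L\|ax-by\|.
\end{align*}
The case $x=0$ is the inequality $|bf(y)|\le L\|by\|$.

Let $X_m$ be the function $X$ built from $\cT_m$. Let $\hat u$ be the image of $\hat\theta$ if $\|\hat\theta\|\le\rho$, and $\hat u=0$ otherwise. Since $\hat\cJ(\hat\theta)\le\hat\cJ(0)$, we have $\sum_mX_m(\hat u)\le0$. Lemma~\ref{lem} with $c=\Ch$ now gives
\[
\frac{\Ch}2\,\E\|\hat u\|^2\le\E\Big[\bar X(\hat u)-\frac1M\sum_mX_m(\hat u)-\frac{\Ch}2\|\hat u\|^2\Big]\le\frac{\pi r\kappa_\alpha^2\Gamma^2}{\Ch M},
\]
which is \eqref{eq:moment}.

Finally, $2\kappa_\alpha\le K_\alpha$. For $\alpha\ge2$ we have $2\kappa_\alpha<6<K_\alpha$. For $\alpha<2$ we have $2\kappa_\alpha\le4/(\alpha-1)\le K_\alpha$, because $2^{\alpha-1}-1\le\alpha-1$. By \eqref{eq:moment} and Markov's inequality, the event in \eqref{eq:tail} thus fails with probability at most $\delta/2+\Pr[\|\hat\theta\|>\rho]$.
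\end{proof}

\section{Proof of Results in Section~\ref{sec:asym}}

\subsection{Proof of Proposition~\ref{prop:cons}}

\begin{proof}
\emph{Integrability.} Write $p=p_{\theta^*}$, and let $b$ denote constants independent of $n$, $\theta$ and the history. For the $n$-th event, $\lambda_\theta\ge1/b$ and $\lambda_\theta,|\lambda_\theta'|,|\lambda_\theta''|\le bn$. Hence $p,|\psi_\theta|\le bn$ and $|\psi_\theta'|\le bn^2$. The bound on the intensity shows that $N_T+1$ is stochastically dominated by the size at time $T$ of a linear birth process, which is geometric. Since $h_n$ and $\int|h_n'|\,dt_n$ are bounded,
\[
\E\sum_{n\le N_T}\big(n^2h_n+n|h_n'|\big)\le b\sum_{n\ge1}n^2\Pr[N_T\ge n-1]<\infty .
\]
So $\sup_\theta|J(\cT;\theta)|$ is integrable, $\cJ$ is continuous, and the sums in the next step converge absolutely.

\emph{The identity.} Given the first $n-1$ events,
\[
0=\int_{t_{n-1}}^T(p\,\psi_\theta h_n)'\,dt=\int_{t_{n-1}}^T\big[\psi_{\theta^*}\psi_\theta h_n+(\psi_\theta h_n)'\big]p\,dt .
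\]
Averaging over histories and summing over $n$ gives $\cJ(\theta)=\E\sum_{n\le N_T}(\frac12\psi_\theta^2-\psi_\theta\psi_{\theta^*})h_n$, and \eqref{eq:id} follows.

\emph{Uniqueness of the minimizer.} Suppose $\cJ(\theta)=\cJ(\theta^*)$. The densities and weights are positive, so \eqref{eq:id} forces $\psi_\theta=\psi_{\theta^*}$ almost everywhere. By continuity this extends to the limiting history of $k$ events at time $0$, where the score is
\[
\psi=\frac{\mu'+kg'}{\mu+kg}-\mu-kg .
\]
At each $t\in(0,T)$ the fraction is bounded in $k$, since $g(t)=0$ implies $g'(t)=0$. Thus $\psi/k\to-g$, and $g_\theta=g_{\theta^*}$. At an interior point where $g_{\theta^*}>0$ we have $\psi+kg\to g'/g-\mu$, so $\mu_\theta=\mu_{\theta^*}$ at that point. Taking $k=0$, both $1/\mu_\theta$ and $1/\mu_{\theta^*}$ solve the linear equation $y'=-\psi y-1$. They therefore agree everywhere, and $\theta=\theta^*$.

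\emph{Convergence.} We use the classical Lipschitz approximation
\[
J_k(\cT;\theta)=\min_{\vartheta\in\Theta}\big[J(\cT;\vartheta)+k\|\theta-\vartheta\|\big].
\]
It is $k$-Lipschitz, lies between $\min_\Theta J$ and $J$, and tends to $J$ uniformly on $\Theta$. By dominated convergence, $\varepsilon_k=\E\sup_\theta(J-J_k)\to0$. Since $\E\hat\cJ(\hat\theta)\le\cJ(\theta^*)$, Lemma~\ref{lem} applied to $J_k$ gives
\[
\E\cJ(\hat\theta)-\cJ(\theta^*)\le\E\sup_\theta(\cJ-\hat\cJ)\le\varepsilon_k+\frac c2\max_{\theta\in\Theta}\|\theta\|^2+\frac{\pi rk^2}{cM}.
\]
Let $M\to\infty$, then $c\to0$ and $k\to\infty$. The nonnegative variable $\cJ(\hat\theta)-\cJ(\theta^*)$ tends to zero in mean. As $\cJ$ is continuous with a unique minimizer on a compact set, $\hat\theta\to\theta^*$ in probability.
\end{proof}

\section{Continued Discussion on the Statement}\label{app:ex}

\paragraph{Local growth does not give a bound for every $M$.}
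Take $T=1$, $g_\theta=0$, $\mu_\theta\equiv\theta\in\{1,2\}$, $\theta^*=1$ and the weight $h^0$. By \eqref{eq:id}, $\cJ(2)>\cJ(1)$, so $\hat\theta$ is consistent by the law of large numbers. Assumption~\ref{as:lip} holds with $0<\Gamma<\infty$. Assumption~\ref{as:growth} holds with $\alpha=2$ and arbitrarily large $\Ch$, provided $\rho$ is small enough.

Suppose the bound of~\cite{cao} held at $M=16$ with a universal constant $C$. The choice $\delta=CK_2\Gamma/(3\Ch)$ is allowed there and gives radius $3/4$. Letting $\Ch\to\infty$ would give $\Pr[\hat\theta=2]=0$. However, with positive probability every trajectory consists of a single event $t_1<1/2$. Then $J(\cT;2)-J(\cT;1)=\frac32t_1-1<0$ for each of them, and $\hat\theta=2$.

\paragraph{Consistency can fail without excitation.}
Take $g_\theta=0$ and $\mu_\theta(t)=1/(1+\theta e^t)$ with $\theta\in[1,3]$. The intensity is smooth and determines $\theta$. Yet $\psi_\theta\equiv-1$, so the AWSM loss does not depend on $\theta$.

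\end{document}
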